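# THE PRICE OF CHOOSING AMONG ARBITRARY OPTIMIZERS UNDER GAUSSIAN GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An A/B test among $K$ optimizers costs $K$ training runs. We ask how much of this cost can be avoided when the candidates are arbitrary algorithms, each using $B$ stochastic gradients, and the benchmark is the smallest expected terminal loss that they actually reach. The domain is a ball of radius $R$. The oracle returns an unbiased gradient estimate with second moment at most $G^2$, plus independent Gaussian noise of known variance $\sigma^2$ per coordinate.

For convex objectives, we give a method that follows one trajectory for $T$ steps and has pseudo-regret at most $R\sqrt{(BG^2+2\sigma^2\log K)/T}+GR/\sqrt T$ in every dimension. It runs the candidates on pure noise, which costs no gradients, and turns the law of their outputs into a regularizer. Its steps need not be those of any candidate, and it is not computationally efficient.

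With $T=nB$, $n\ge1$, and $B\to\infty$, the bound becomes $GR/\sqrt n$. We prove that this is minimax optimal, including the constant, as $K\to\infty$. Vanishing regret requires $n\ge K$, even on convex quadratics. If the objective may be nonconvex, or if the candidates are black boxes that can be called only $e^{o(B)}$ times, the limiting minimax regret is $GR(1-\lfloor n\rfloor/K)$ for noninteger $n<K$. Testing a random subset of the candidates is then optimal. The lower bounds use purpose-built candidates in dimension polynomial in $B$. Finally, polynomial-time variants compete on convex objectives with all optimizers that have the sign symmetry of Adam or the rotation symmetry of Muon, losing a factor $O(\sqrt{\log d})$ or $O(1)$, respectively.

## 1 INTRODUCTION

The best optimizer for a problem depends on structure that is usually unknown before training. Convergence bounds need not reflect that structure, and training once with every candidate multiplies the cost by the number of candidates.

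Anonymous (2027) propose to judge a selection rule by the terminal loss that the best fixed optimizer would really have reached. They obtain vanishing regret for strongly convex quadratics and contractive affine-linear optimizers, by fitting the objective during at least $d+1$ persistently exciting steps. Their analysis leaves out Adam, frozen private memories, nonquadratic losses, the best switching policy, and models with more parameters than training steps. Behind these cases lies one question: *how many training runs does it cost to match the best of $K$ optimizers, if nothing is assumed about how they work?*

One might expect the answer to be $K$. Each candidate queries its own points, and an arbitrary algorithm can react to the responses in an arbitrary way. For convex objectives and a fixed accuracy this expectation is wrong, because of the noise. A noisy gradient carries a bounded amount of information. Hence the output of *any* optimizer on the real problem has bounded relative entropy with respect to its output on pure noise. The latter law is available without a single oracle call, and convexity lets one trajectory search it for all candidates at once.

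**Contributions.** All results assume a Gaussian noise component with known covariance (Assumption 1).

1. **One trajectory against arbitrary optimizers.** On convex objectives, Dry-Run Descent competes with the actual terminal loss of every candidate. Its bound is free of the dimension, and $K$ enters only through $\log K$ (Theorem 1). It extends to the best switching policy (Corollary 1). Under strong convexity and smoothness, it gives a multiplicative guarantee in terms of the candidate's learning curve (Corollary 2).
2. **The minimax price.** With $n\ge1$ training budgets, $B\to\infty$, and then $K\to\infty$, the minimax regret on convex objectives is exactly $GR/\sqrt n$. For fixed $K$, the threshold for vanishing regret is $n=K$ (Theorem 2).
3. **When A/B testing is optimal.** Without convexity, or without exponentially many black-box simulations, testing a random subset of the candidates attains the limiting minimax value for noninteger $n$. Resets, model copies, and noisy loss values do not help (Theorem 2).
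4. **Polynomial time for symmetric families.** On convex objectives, one explicit method competes with all sign-symmetric optimizers simultaneously, and another with all rotation-symmetric matrix optimizers (Theorem 3).

**Scope.** We count oracle calls, and our methods may take steps that no candidate proposes. Our noise model neither contains nor is contained in the bounded-noise model of Anonymous (2027). The lower bounds are worst-case over portfolios and make no claim about a particular practical optimizer.

## 2 Related work

**Selection during training.** Random search trains sampled candidates to completion (Bergstra & Bengio, 2012), and universal search shares time among programs at a multiplicative cost (Levin, 1973). Hyperband, population-based training, and repeated optimizer resampling use partial runs (Li et al., 2018; Jaderberg et al., 2017; Richman & Wüthrich, 2026). Greedy Alignment selects an update from the current gradient and has a one-step guarantee (Lee & Lee, 2025). The closest work is Anonymous (2027), whose benchmark we adopt.

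**Matching the best bound.** Online model selection attains the best of several regret bounds (Foster et al., 2017; Cutkosky, 2019a), and tuning-free methods match the bound of tuned SGD (Khaled & Jin, 2024). An experts algorithm can track the actual losses of the candidates, but each candidate then needs gradients at its own iterates. Mirror descent is nearly minimax optimal over general problem classes (Srebro et al., 2011), and Jiang & Pananjady (2026) study instance-dependent rates. We compare instead with what a given algorithm does on a given instance.

Table 1: Nearest guarantees.

| Work | Candidates | Objective | Benchmark |
|---|---|---|---|
| Cutkosky (2019a) | online learners with regret bounds | convex | best regret bound |
| Lee & Lee (2025) | gradient filters | smooth | best one-step decrease |
| Anonymous (2027) | contractive affine-linear | quadratic, persistently excited | terminal loss; same budget, portfolio steps only |
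| This work | arbitrary | convex, Gaussian noise component | terminal loss; budget $nB$, free steps |

**Tools.** Raginsky & Rakhlin (2011) bound the information in noisy gradients to prove lower bounds. Lemma 1 is an inequality of that kind, which we use to build an algorithm. Our regularizer follows the mirror-descent view of exponential weights (van der Hoeven et al., 2018), with the Gaussian correction from the method of mixtures (de la Peña et al., 2004). For fixed points in place of optimizers, the rate $\sqrt{\log K/T}$ is that of aggregation (Juditsky & Nemirovski, 2000). We also use random playout and smoothing (Rakhlin et al., 2012; Abernethy et al., 2014), anytime averaging (Cutkosky, 2019b), and doubling epochs (Hazan & Kale, 2014). The lower bounds draw on wideband Gaussian signalling (Shannon, 1949). The idea that symmetry limits a learner appears in Ng (2004).

We know of no earlier guarantee against the terminal loss of arbitrary optimizers whose query cost is dimension-free and sublinear in $K$, and of no earlier determination of the minimax values in Theorem 2.

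## 3 Selection among arbitrary optimizers

**Protocol.** Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal X$, and let $f$ be continuously differentiable on $\mathcal X$. An *optimizer* starts at $Y_0=0$. For $q=0,\dots,B-1$, it receives an oracle response $g_q$ at $Y_q$ and computes $Y_{q+1}\in\mathcal X$ as a measurable function of $g_0,\dots,g_q$ and a private random seed. Nothing else is required of it.

A *selector* is given a portfolio of $K$ optimizers. It makes at most $T$ adaptive queries in $\mathcal X$ and returns $x_{\rm out}\in\mathcal X$.

**Benchmark.** Let $Y^{(i)}$ be the trajectory of optimizer $i$ run alone. We use

$$J_i=\mathbb E f(Y^{(i)}_B),\qquad \mathrm{Reg}=\mathbb E f(x_{\rm out})-\min_{i\in[K]}J_i .$$

The ratio $T/B$ is the cost of selection, measured in training runs.

### 3.1 The oracle

**Assumption 1 (Gaussian noise component).** *The response at $x$ is $g=\hat g+\sigma\xi$. Given the past, $\hat g$ has an unknown law depending only on $x$, with*

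$$\mathbb E\hat g=\nabla f(x),\qquad \mathbb E\|\hat g\|^2\le G^2 .$$

*The vector $\xi\sim N(0,I_d)$ is independent of $\hat g$ and of the past. The constants $G$ and $\sigma>0$ are known.*

Thus $\hat g$ may contain state-dependent minibatch noise, and the total Gaussian variance $d\sigma^2$ may be far larger than $G^2$. Noisy gradient methods for private learning use an oracle of this form (Bassily et al., 2014). A known Gaussian covariance $\Sigma\succ0$ reduces to $\sigma=1$ by a change of variables. Points are then measured by $\|\Sigma^{1/2}x\|$ and gradients by $\|\Sigma^{-1/2}g\|$.

Two quantities describe the run of optimizer $i$:

$$\rho_i^2=\mathbb E\|Y_B^{(i)}\|^2,\qquad \mathcal E_i=\mathbb E\sum_{q<B}\|\hat g_q\|^2\le BG^2 .$$

**Why the selector must be able to leave the portfolio.** Take $d=1$ and $f(x)=\pm Gx$. Let two update rules send $0$ to $R$ and to $-R$, respectively, and fix every other point. A router that must apply one of them after each gradient makes its only decision from one response. For one of the two signs, its regret is at least $2GR\Pr\{N(0,1)>G/\sigma\}$, however large $T$ is.

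## 4 Methods and guarantees

**Dry runs.** Let $Q_i$ be the law of the output of optimizer $i$ when every response is replaced by an independent $N(0,\sigma^2I)$ vector. Put $Q=\frac1K\sum_iQ_i$. This law does not depend on $f$.

**The regularizer.** For a parameter $\gamma>0$, define

$$\Lambda(\theta)=\frac{\sigma^2}{\gamma}\log\int\exp\Big\{\frac{\gamma\langle\theta,x\rangle-\gamma^2T\|x\|^2/2}{\sigma^2}\Big\}\,Q(dx),\qquad \psi=\Lambda^*, \tag{1}$$

where $*$ denotes the convex conjugate. For a second parameter $\eta>0$, let

$$F(\theta)=\max_w\Big\{\langle\theta,w\rangle-\psi(w)-\frac{\|w\|^2}{2\eta}\Big\}. \tag{2}$$

The maximizer is $\nabla F(\theta)$, and it lies in $\mathcal X$ (Lemma 3).

> **Algorithm 1: Dry-Run Descent**
>
> **Inputs.** Budget $T$, regularizer $\psi$, and parameters $\eta,\sigma$. Set $\theta_0=0$ and $x_0=0$. For $t=1,\dots,T$:
>
> 1. **Aim.** Compute $w_t=\mathbb E_Z\nabla F\big(\theta_{t-1}+\sigma\sqrt{T-t+1}\,Z\big)$, where $Z\sim N(0,I)$.
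> 2. **Move.** Set $x_t=x_{t-1}+(w_t-x_{t-1})/t$.
> 3. **Query.** Observe $g_t$ at $x_t$ and set $\theta_t=\theta_{t-1}-g_t$.
>
> **Output.** The last iterate $x_T$.

**Computational cost.** The method queries only its current iterate, and no candidate ever receives a real gradient. Evaluating Eq. (1), however, may take exponentially many dry runs. Theorem 2(c) shows that this is unavoidable for black boxes, and Theorem 3 avoids it for symmetric families.

### 4.1 Main result

**Theorem 1 (One trajectory against arbitrary optimizers).** *Let Assumption 1 hold and let $f$ be convex. For all $\gamma,\eta>0$ and every $i$ with $\rho_i<\infty$, Algorithm 1 satisfies*

$$\mathbb Ef(x_T)-J_i\le\frac{\mathcal E_i+2\sigma^2\log K}{2\gamma T}+\Big(\frac\gamma2+\frac1{2\eta T}\Big)\rho_i^2+\frac{\eta G^2}2 . \tag{3}$$

*If $\|x\|\le R$ on $\mathcal X$, the choices $\gamma=R^{-1}\sqrt{(BG^2+2\sigma^2\log K)/T}$ and $\eta=R/(G\sqrt T)$ give*

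$$\boxed{\ \mathrm{Reg}\le R\sqrt{\frac{BG^2+2\sigma^2\log K}{T}}+\frac{GR}{\sqrt T}\ } \tag{4}$$

**Discussion.** Projected SGD comes within $R\sqrt{(G^2+d\sigma^2)/T}$ of $\min f$. Theorem 1 changes the benchmark and in return replaces $d$ by $BG^2/\sigma^2+2\log K$. It is therefore informative when the dimension exceeds this quantity. In that regime a candidate can still succeed by exploiting sparsity, low rank, or any other structure, and the selector need not know which. A portfolio as large as $\exp(BG^2/2\sigma^2)$ costs only a factor $\sqrt2$ more than a single candidate.

**Switching policies.** Suppose that the optimizers are measurable update maps on a common state, which may include frozen private memories. A *switching policy* chooses one map after seeing each of its $B$ responses. It may be randomized and may know $f$.

**Corollary 1 (Best switching policy).** *Let Assumption 1 hold, let $f$ be convex, and let $\|x\|\le R$ on $\mathcal X$. Take $Q$ to be the dry-run law of uniformly random switching. With suitable $\gamma,\eta$, the expected loss of Algorithm 1 exceeds that of the best switching policy by at most*

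$$R\sqrt{B(G^2+2\sigma^2\log K)/T}+GR/\sqrt T .$$

**Curvature.** Write $f^\star=\min_{\mathcal X}f$, and let $\Delta_{i,q}=\mathbb Ef(Y_q^{(i)})-f^\star$ be the learning curve of optimizer $i$.

**Corollary 2 (Area under the learning curve).** *Let Assumption 1 hold and let $f$ be $\mu$-strongly convex for a known $\mu$. Suppose that $\mathbb E\|\hat g\|^2\le2L(f(x)-f^\star)$ at every $x\in\mathcal X$. Running Algorithm 1 in doubling epochs gives, for every $i$,*

$$\mathbb Ef(x_{\rm out})-f^\star\le\frac53\Delta_{i,B}+\frac{64}{\mu T}\Big(2L\sum_{q<B}\Delta_{i,q}+2\sigma^2\log K+G^2\Big).$$

The gradient condition holds if $\hat g=\nabla f$ and $f$ is $L$-smooth on $\mathbb R^d$ with its global minimizer in $\mathcal X$. At the same budget $T=B$, the sum contributes $O(L/\mu)$ times the candidate's average excess loss. After whitening, $L/\mu$ is the condition number of the Hessian relative to the noise covariance. It can be small when the Hessian itself is badly conditioned.

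### 4.2 Minimax values

Fix $G,R,\sigma>0$, $K\ge2$, and $n\ge1$. Let $T=\lfloor nB\rfloor$ and let $\mathcal X$ be the centered ball of radius $R$. Define

$$V_B=\sup_d\ \inf_{\rm selector}\ \sup_{{\rm portfolio},\,f,\,{\rm oracle}}\ \frac{\mathrm{Reg}}{GR},$$

where the oracle satisfies Assumption 1. We consider three versions.

- In $V_B^{\rm cvx}$, $f$ is convex and the selector has a full description of the portfolio.
- In $V_B^{\rm ncvx}$, the selector has the same information, but $f$ may be nonconvex.
- In $V_B^{\rm bb}$, $f$ is convex, but the portfolio is accessible only through $N_B$ calls, where $T\le N_B=e^{o(B)}$. A call gives a candidate any seed and response history and returns its next point.

**Theorem 2 (The price of selection).** *As $B\to\infty$, the following hold.*

*(a) If $n<K$, then*

$$\frac{\big(1-\sqrt{n/K}\big)^{3/2}}{\sqrt n}\le\liminf V_B^{\rm cvx}\le\limsup V_B^{\rm cvx}\le\frac1{\sqrt n}.$$

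*Half of the lower bound holds already for convex quadratics.*

*(b) If $n<K$ is not an integer, then $V_B^{\rm ncvx}\to1-\lfloor n\rfloor/K$.*

*(c) If $n<K$ is not an integer, then $V_B^{\rm bb}\to1-\lfloor n\rfloor/K$.*

*(d) If $n>K$, all three values tend to $0$.*

*The lower bounds hold with $\hat g=\nabla f$ and $d=O(B^9)$. They remain true if each query also gives the selector $f(x)$ plus independent Gaussian noise of fixed variance $\tau^2>0$.*

Letting $K\to\infty$ in (a) shows that the leading constant in Eq. (4) cannot be improved. For small $\epsilon$, regret $\epsilon GR$ therefore costs $\Theta(\min\{K,\epsilon^{-2}\})$ runs on convex objectives and about $(1-\epsilon)K$ runs on nonconvex ones. At $n=1$, the convex value approaches $GR$ as $K$ grows, which is also guaranteed by returning the initial point. Same-budget consistency thus requires restrictions such as those of Anonymous (2027).

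### 4.3 Polynomial time for symmetric optimizers

Let $\mathcal X$ be the centered ball of radius $R$. Call an optimizer *sign-symmetric* if its dry-run law is invariant under sign changes of individual coordinates. SGD, momentum methods, AdaGrad, Adam, and AdamW have this property, with any schedule and with Euclidean projection onto $\mathcal X$, because their updates commute with sign changes.

For a $p\times p'$ matrix parameter with $p\ge p'$, call an optimizer *rotation-symmetric* if its dry-run law is invariant under $X\mapsto OX$ for every orthogonal $O$. Projected Muon and Shampoo are examples.

**Theorem 3 (Whole families at once).** *Let Assumption 1 hold and let $f$ be convex. For each of the two families, there is a method that uses $T$ queries, no dry runs, and $T^2$ projections, and satisfies*

$$\mathbb Ef(x_T)-\inf\mathbb Ef(Y_B)\le GR\Big(\sqrt{\frac{cB}T}+\frac2{\sqrt T}\Big).$$

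*The infimum is over all $B$-step optimizers in the family. Here $c=2\log(2d)$ for sign symmetry and $c=12$ for rotation symmetry. The projections are onto the intersection of $\mathcal X$ with an $\ell_1$ ball or a nuclear-norm ball, respectively.*

**Proof sketch.** The real output law of optimizer $i$ has relative entropy at most $\mathcal E_i/2\sigma^2+\log K$ with respect to $Q$. Hence $\psi$ is small at its mean, and by convexity the loss at this mean is at most $J_i$. The smoothing in Step 1 absorbs the Gaussian noise exactly. The total charge for that noise is at most $\mathbb E\Lambda(\sigma\sqrt TZ)\le0$, which is why the dimension disappears.

For the lower bounds, the gradient near each of $K$ locations encodes one of about $\exp(BG^2/2\sigma^2)$ nearly orthogonal directions. Candidate $i$ spends its budget decoding location $i$. Only one of the $K$ encoded directions lowers the loss. Convexity forces its slope to be present elsewhere too, but a slope below $G/\sqrt n$ cannot by itself be detected in $nB$ queries. Without convexity, the objective can be flat until the direction is found. Appendix A gives the details.

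## 5 Limitations and Conclusion

The upper bounds need convexity and a Gaussian noise component with known covariance. All other noise is charged to $G$. The general guarantee is additive on the scale $GR$, which can exceed the differences between good optimizers. Theorem 2 is asymptotic, its candidates are artificial, and part (a) leaves a gap when $n$ is comparable to $K$. We report no experiments.

Within this model, convex objectives allow a fixed accuracy at a cost of a constant number of runs, even for exponentially many arbitrary candidates. In the worst case, vanishing regret, nonconvexity, or limited black-box simulation each brings back a cost linear in $K$.

## A FULL PROOFS

We use the Donsker–Varadhan inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$, together with the chain rule, convexity, and data processing for relative entropy.

### A.1 The information in one run

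**Lemma 1 (Real runs and dry runs).** *Let $P_i$ be the law of $Y_B^{(i)}$. Then*

$$\mathrm{KL}(P_i\|Q_i)\le\frac{\mathcal E_i}{2\sigma^2},\qquad \mathrm{KL}(P_i\|Q)\le\frac{\mathcal E_i}{2\sigma^2}+\log K .$$

*Proof.* Given the seed and earlier responses, the real response is a mixture of the laws $N(\hat g_q,\sigma^2I)$. By convexity, its divergence from $N(0,\sigma^2I)$ is at most the conditional mean of $\|\hat g_q\|^2/2\sigma^2$. The seed has the same law in both runs. The chain rule therefore bounds the divergence between the joint laws of seed and responses by $\mathcal E_i/2\sigma^2$. The output is the same function of these variables in both runs, so data processing gives the first claim. The second follows from $Q\ge Q_i/K$. ∎

### A.2 Potential decrease

**Lemma 2 (Descent with any regularizer).** *Let $f$ be convex, and let $\psi$ be proper, closed, and convex with $\operatorname{dom}\psi\subseteq\mathcal X$. For every $u\in\operatorname{dom}\psi$, Algorithm 1 satisfies*

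$$\mathbb Ef(x_T)-f(u)\le\frac{\psi(u)+\mathbb E\psi^*(\sigma\sqrt TZ)}{T}+\frac{\|u\|^2}{2\eta T}+\frac{\eta G^2}2 .$$

*If $\|x\|\le R$ on $\mathcal X$ and Step 1 uses an average of $N$ fresh samples, the bound increases by at most $GR/\sqrt N$.*

*Proof.* The function $F$ is the conjugate of a $(1/\eta)$-strongly convex function. Hence $\nabla F$ is $\eta$-Lipschitz and takes values in $\mathcal X$. In particular, $w_t,x_t\in\mathcal X$, and $F$ grows at most quadratically, so the expectations of $F$ below are finite.

Put $F_t(\theta)=\mathbb EF(\theta+\sigma\sqrt{T-t}\,Z)$. Each $\nabla F_t$ is $\eta$-Lipschitz, and $w_t=\nabla F_{t-1}(\theta_{t-1})$. Averaging over $\xi_t$ alone gives

$$\mathbb E_{\xi_t}F_t(\theta_t)=F_{t-1}(\theta_{t-1}-\hat g_t)\le F_{t-1}(\theta_{t-1})-\langle\hat g_t,w_t\rangle+\frac\eta2\|\hat g_t\|^2 .$$

Write $\nabla_t=\nabla f(x_t)$. Taking expectations and summing,

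$$\mathbb E\sum_t\langle\nabla_t,w_t\rangle\le F_0(0)-\mathbb EF(\theta_T)+\frac{\eta TG^2}2 .$$

By Eq. (2), we have $F\le\psi^*$ and $F(\theta_T)\ge\langle\theta_T,u\rangle-\psi(u)-\|u\|^2/2\eta$. Also $\mathbb E\theta_T=-\mathbb E\sum_t\nabla_t$. Therefore

$$\mathbb E\sum_t\langle\nabla_t,w_t-u\rangle\le\psi(u)+\mathbb E\psi^*(\sigma\sqrt TZ)+\frac{\|u\|^2}{2\eta}+\frac{\eta TG^2}2 . \tag{5}$$

Convexity and Step 2 give

$$t\big(f(x_t)-f(u)\big)-(t-1)\big(f(x_{t-1})-f(u)\big)\le\langle\nabla_t,(t-1)(x_t-x_{t-1})+x_t-u\rangle=\langle\nabla_t,w_t-u\rangle .$$

Summing over $t$ proves the first claim.

If Step 2 uses a sample average $\tilde w_t$, Eq. (5) still holds for the exact $w_t$, and the last display holds with $\tilde w_t$. The difference costs at most $G\,\mathbb E\|\tilde w_t-w_t\|\le GR/\sqrt N$ per step. ∎

**Lemma 3 (The dry-run regularizer).** *Let $Q$ be any law on $\mathcal X$. The function $\psi$ in Eq. (1) satisfies the hypotheses of Lemma 2, and $\mathbb E\psi^*(\sigma\sqrt TZ)\le0$. If a law $P$ on $\mathcal X$ has mean $u$ and second moment $\rho^2<\infty$, then*

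$$\psi(u)\le\frac{\sigma^2}{\gamma}\mathrm{KL}(P\|Q)+\frac{\gamma T\rho^2}2 .$$

*Proof.* The integrand in Eq. (1) is positive and at most $\exp(\|\theta\|^2/2\sigma^2T)$. So $\Lambda$ is finite and convex, $\psi$ is proper and closed, and $\psi^*=\Lambda$. Since $\Lambda(\theta)\le\sup_{x\in\mathcal X}\langle\theta,x\rangle$, conjugation shows that $\psi=+\infty$ outside $\mathcal X$.

At $\theta=\sigma\sqrt TZ$, the integrand has expectation $1$ for every $x$. Jensen's inequality gives $\mathbb E\Lambda(\sigma\sqrt TZ)\le0$.

Finally, apply Donsker–Varadhan to the exponent in Eq. (1) and multiply by $\sigma^2/\gamma$. This gives $\langle\theta,u\rangle-\Lambda(\theta)\le\sigma^2\mathrm{KL}(P\|Q)/\gamma+\gamma T\rho^2/2$. Take the supremum over $\theta$. ∎

### A.3 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* For $P$ as in Lemma 3, Jensen's inequality gives $f(u)\le\mathbb E_Pf$ and $\|u\|\le\rho$. Lemmas 2 and 3 then yield

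$$\mathbb Ef(x_T)-\mathbb E_Pf\le\frac{\sigma^2\mathrm{KL}(P\|Q)}{\gamma T}+\Big(\frac\gamma2+\frac1{2\eta T}\Big)\rho^2+\frac{\eta G^2}2 . \tag{6}$$

Taking $P=P_i$ and using Lemma 1 proves Eq. (3). Substituting $\rho_i\le R$, $\mathcal E_i\le BG^2$, and the stated parameters proves Eq. (4). ∎

*Proof of Corollary 1.* Compare the sequence of responses and choices under a given policy with that under uniform switching on pure noise. In the chain rule, each response contributes at most $G^2/2\sigma^2$. Each choice contributes at most $\log K$, since this bounds the divergence of any law on $[K]$ from the uniform law. The output is the same function of this sequence in both runs. Hence its law $P$ satisfies $2\sigma^2\mathrm{KL}(P\|Q)\le B(G^2+2\sigma^2\log K)$. Apply Eq. (6) with $\gamma=R^{-1}\sqrt{B(G^2+2\sigma^2\log K)/T}$ and $\eta=R/(G\sqrt T)$. ∎

*Proof of Corollary 2.* Let $N$ be the largest integer with $2^N-1\le T$. Epoch $k\in[N]$ runs Algorithm 1 for $T_k=2^{k-1}$ steps with $\gamma=\mu/16$ and $\eta=1/(\gamma T_k)$. It uses the same law $Q$, in coordinates whose origin is the previous epoch's output $o_{k-1}$, with $o_0=0$.

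Put $A=\mathcal E_i+2\sigma^2\log K+G^2$ and $e_k=\mathbb Ef(o_k)-f^\star$. Measuring distances through the minimizer, strong convexity gives

$$\|y-o\|^2\le\frac4\mu\big(f(y)-f^\star+f(o)-f^\star\big)\qquad(y,o\in\mathcal X).$$

Apply Eq. (6) with $P=P_i$, conditionally on the earlier epochs. With Lemma 1, this gives

$$e_k\le\Delta_{i,B}+\frac{\Delta_{i,B}+e_{k-1}}4+\frac{16A}{\mu2^k}.$$

Strong convexity also gives $e_0\le\|\nabla f(0)\|^2/2\mu\le A/\mu$. By induction, $e_k\le\frac53\Delta_{i,B}+32A/(\mu2^k)$. It remains to use $2^N>T/2$ and $\mathcal E_i\le2L\sum_{q<B}\Delta_{i,q}$. ∎

### A.4 Proof of Theorem 3

Fix an optimizer in the family. Let $P$ be its real output law, $u$ the mean of $P$, and $Q_0$ its dry-run law. Suppose that $\mathbb E_{Q_0}e^{t\langle s,X\rangle}\le e^{t^2b^2/2}$ for all $t>0$. Donsker–Varadhan and Lemma 1, optimized over $t$, then give

$$\langle s,u\rangle\le bG\sqrt B/\sigma. \tag{7}$$

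*Sign symmetry.* For $\|s\|_\infty\le1$,

$$\mathbb E_{Q_0}e^{t\langle s,X\rangle}=\mathbb E_{Q_0}\prod_k\cosh(ts_kX_k)\le e^{t^2R^2/2}.$$

So Eq. (7) gives $\|u\|_1\le S:=RG\sqrt B/\sigma$. The dual norm satisfies $\mathbb E\|Z\|_\infty\le\sqrt{2\log(2d)}$.

*Rotation symmetry.* Write a $p\times p$ standard Gaussian matrix in polar form, $W=O|W|$. Then $O$ is Haar distributed and independent of $|W|$, and invariance gives $\mathbb E|W|=c_pI$ for a scalar $c_p$. Hölder's inequality gives

$$p^2=\mathbb E\operatorname{tr}|W|^2\le(\mathbb E\operatorname{tr}|W|)^{2/3}(\mathbb E\operatorname{tr}|W|^4)^{1/3}=(pc_p)^{2/3}\big(p^2(2p+1)\big)^{1/3},$$

so $c_p^2\ge p/3$. Let $\|s\|_{\rm op}\le1$ and $\|X\|_F\le R$. Since $\mathbb E[W\mid O]=c_pO$, Jensen's inequality gives

$$\mathbb E_Oe^{t\langle s,OX\rangle}\le\mathbb Ee^{t\langle sX^\top,W\rangle/c_p}\le e^{3t^2R^2/2p}.$$

By invariance of $Q_0$ and Eq. (7), $\|u\|_{\rm nuc}\le S:=RG\sqrt{3B/p}/\sigma$. A $p\times p'$ standard Gaussian matrix satisfies $\mathbb E\|Z\|_{\rm op}\le\sqrt p+\sqrt{p'}\le2\sqrt p$ (Davidson & Szarek, 2001).

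*The method.* In either case, let $U$ be the intersection of $\mathcal X$ with the corresponding norm ball of radius $S$. This set does not depend on the optimizer and contains $u$. Let $\psi$ be $0$ on $U$ and $+\infty$ elsewhere. Then $\nabla F(\theta)$ is the projection of $\eta\theta$ onto $U$, and the dual-norm bounds give $\mathbb E\psi^*(\sigma\sqrt TZ)\le GR\sqrt{cBT}$. Apply Lemma 2 with $\eta=R/(G\sqrt T)$ and $N=T$, and use $f(u)\le\mathbb E_Pf$. ∎

### A.5 Upper bounds in Theorem 2

Eq. (4) gives the upper bound in (a). For the other parts, let $k=\min\{\lfloor n\rfloor,K\}$ and run a uniformly random set of $k$ candidates. This takes at most $T$ calls. In cases (b)–(d), $N=\lfloor(T-kB)/k\rfloor\to\infty$.

For each endpoint $Y$, we estimate

$$f(Y)-f(0)=\int_0^1\langle\nabla f(sY),Y\rangle\,ds$$

by averaging $\langle g,Y\rangle$ over $N$ queries at $sY$, with independent uniform $s\in[0,1]$. The root mean square error is at most $R\sqrt{(G^2+\sigma^2)/N}=o(1)$. Among the endpoints and $0$, return the point with the smallest estimate.

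A fixed best candidate is included with probability $k/K$. Hence

$$\mathrm{Reg}\le(1-k/K)\big(f(0)-\min_iJ_i\big)+o(1)\le(1-k/K)GR+o(1).$$

The instance $f=0$ shows that $V_B\ge0$, which completes (d). ∎

### A.6 A hidden index

From now on we rescale so that $\sigma=R=1$. Constants may depend on all fixed parameters, but not on $B$ or the selector. A *transcript* consists of the responses and the observer's own randomness.

**Lemma 4 (Below capacity, an index can be neither guessed nor detected).** *Fix $C\ge1$. An observer makes at most $CB$ adaptive queries $x_t$. Under $\mathbb P_\varnothing$, the response at $x$ is $N(\bar g(x),I)$. Under hypothesis $k\in[M]$, it is $N(\bar g(x)+s_k(x),I)$, where $s_k=p_k+r_k$. Suppose that:*

*(H1) $\|p_k(x)\|,\|r_k(x)\|\le C$, and $|\langle p_k(x),p_l(x)\rangle|\le CB^{-2}$ for $k\ne l$;*

*(H2) $\|r_k(x)\|\le CB^{-2}$ for all $k$ outside a set $\mathcal H(x)$ of size at most $CB^4$;*

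*(H3) $\sum_t\|p_k(x_t)\|^2\le V$ on every path and for every $k$, where $V/2+B/C\le\log M$.*

*Let the true index be uniform on $[M]$. There is $c=c(C)>0$ such that, for large $B$:*

*(i) any list of at most $N$ indices computed from the transcript, where $N\ge1$, contains the true index with probability at most $Ne^{-cB}$;*

*(ii) the law of the transcript is within $O(B^{-1/2})$ of $\mathbb P_\varnothing$ in total variation.*

*Proof.* (i) By (H1) we may assume $V\le C^3B$. Enlarge the list to $\mathcal L'$ by adding all the sets $\mathcal H(x_t)$, so that $|\mathcal L'|\le N+C^2B^5$.

Fix $k$. Stop just before answering the first query with $k\in\mathcal H(x_t)$, or at the end if there is none. The event $\{k\in\mathcal L'\}$ is determined at this time. Up to this time, for large $B$,

$$\sum_t\|s_k(x_t)\|^2\le\big(\sqrt V+CB^{-2}\sqrt{CB}\big)^2\le V+1 .$$

Under hypothesis $k$, the stopped log-likelihood ratio with respect to $\mathbb P_\varnothing$ is

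$$\sum_t\langle s_k(x_t),\xi_t\rangle+\frac12\sum_t\|s_k(x_t)\|^2 .$$

The first sum is a martingale with conditionally Gaussian increments and total conditional variance at most $V+1$. So the displayed quantity exceeds $V/2+B/2C$ with probability at most $e^{-c'B}$, for some $c'=c'(C)>0$. A change of measure gives

$$\Pr{}_k\{k\in\mathcal L'\}\le e^{-c'B}+e^{V/2+B/2C}\,\mathbb P_\varnothing\{k\in\mathcal L'\}.$$

Average over $k$ and use (H3). The result is at most $e^{-c'B}+(N+C^2B^5)e^{-B/2C}$, which proves (i).

(ii) Let $\pi_t$ be the posterior of the index before response $t$. After subtracting $\bar g(x_t)$, this response has conditional law $\sum_k\pi_t(k)N(s_k,I)$. Its relative entropy with respect to $N(0,I)$ is at most its $\chi^2$ divergence,

$$\sum_{k,l}\pi_t(k)\pi_t(l)\big(e^{\langle s_k,s_l\rangle}-1\big).$$

All these inner products are bounded by $4C^2$. They are $O(B^{-2})$ when $k\neq l$ and $k,l\notin\mathcal H(x_t)$. The divergence is therefore

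$$O\Big(B^{-2}+\sum_k\pi_t(k)^2+\pi_t(\mathcal H(x_t))\Big).$$

The expectation of the second term is the probability that a draw from $\pi_t$ equals the true index. That of the third is the probability that $\mathcal H(x_t)$ contains it. Both are exponentially small by (i). The chain rule bounds the total relative entropy by $O(1/B)$, and Pinsker's inequality proves (ii). ∎

### A.7 Lower bounds in Theorem 2

We allow the selector to observe noisy loss values throughout. It suffices to bound its average regret over a finite family of instances.

**Codewords.** Whenever $\log M=O(B)$, there are unit vectors $\varphi_1,\dots,\varphi_M\in\mathbb R^D$ with $D=O(B^9)$ and $|\langle\varphi_k,\varphi_l\rangle|\le B^{-4}/2$ for $k\ne l$. Indeed, by Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability once $D>16B^8\log M$.

Call $k$ *heavy* for a vector $v$ with $\|v\|\le1$ if $|\langle\varphi_k,v\rangle|>B^{-2}$. If $N$ indices are heavy, summing their codewords with suitable signs gives $N^2B^{-4}\le N+N^2B^{-4}/2$. Hence $N\le2B^4$.

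**Objectives.** Fix $\Gamma>0$, $\beta\in[0,1)$, and $0<\epsilon<(1-\beta)/2$. Put

$$a=\Gamma\sqrt{\beta/n},\qquad\lambda=\sqrt{\Gamma^2-a^2},\qquad M=\big\lceil e^{(1-\epsilon)\Gamma^2B/2}\big\rceil,\qquad H=(1-\beta-2\epsilon)B .$$

For $y,\omega\in\mathbb R^K$, let $h$ be one of

$$h(y,\omega)=\frac\lambda2\|y+\omega\|^2,\qquad h(y,\omega)=\lambda\,\mathrm{hub}_\alpha(\alpha y+\omega).$$

Here $\alpha>0$, and $\mathrm{hub}_\alpha$ is the Huber function, with $\mathrm{hub}_\alpha(0)=0$ and $\nabla\mathrm{hub}_\alpha(v)=v/\max\{\alpha,\|v\|\}$. Both choices are convex and nonnegative, vanish at the origin, and have Lipschitz gradients. On the unit ball, $\|\nabla h\|\le\kappa\lambda$, with $\kappa=2$ and $\kappa=\sqrt{1+\alpha^2}$, respectively. Both satisfy

$$\partial_{\omega_i}h(e_i,0)=\lambda,\qquad|\partial_{\omega_i}h(y,\omega)|\le\lambda|y_i|\quad\text{whenever }\omega_i=0. \tag{8}$$

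Write $x=(y,v_1,\dots,v_K,z)$ with $v_j,z\in\mathbb R^D$. For $m\in[M]^K$, set $\omega_j=\langle\varphi_{m_j},v_j\rangle$ and

$$f_{m,0}(x)=h(y,\omega),\qquad f_{m,i}(x)=h(y,\omega)-a\langle\varphi_{m_i},z\rangle\quad(i\in[K]).$$

These functions are convex, and their gradients have norm at most $\kappa\Gamma$ on the unit ball.

**Candidates.** Candidate $i$ queries the point $(e_i,0,\dots,0)$ at steps $1,\dots,B-1$. Let $S_v$ and $S_z$ be the sums of the $v_i$-blocks and the $z$-blocks of these responses. The candidate finds the index $\hat k\in[M]$ that maximizes $\langle\varphi_k,\lambda S_v-aS_z\rangle$, and outputs $(0,\dots,0,\varphi_{\hat k})$.

Under $f_{m,i}$, Eq. (8) gives

$$\frac{\lambda S_v-aS_z}{\Gamma\sqrt{B-1}}\sim N\big(\Gamma\sqrt{B-1}\,\varphi_{m_i},I\big).$$

With probability $1-o(1)$, the normalized score of $m_i$ is at least $\Gamma\sqrt B-o(\sqrt B)$. By a union bound, all other scores are at most $\sqrt{2\log M}+o(\sqrt B)=\Gamma\sqrt{(1-\epsilon)B}+o(\sqrt B)$. Thus $\hat k=m_i$ with probability $1-o(1)$, uniformly in $m$. When $a=0$, the decoder ignores $S_z$, so this remains true if any function of $z$ is added to $f_{m,0}$.

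**What a selector can learn.** For $i\in\{0,\dots,K\}$, let $\mathbb P_i$ be the law of the experiment with uniform $m$ and objective $f_{m,i}$. For $i\in[K]$, let $O_i$ be the event that the selector's queries satisfy $\sum_ty_{t,i}^2>H$. Since $\|y_t\|\le1$, at most $T/H$ of these events occur.

**Lemma 5 (Unread locations reveal nothing).** *Let $i\in[K]$, and let $\mathcal L$ be a list of $e^{o(B)}$ indices computed from the transcript. Then*

$$\mathbb P_0(m_i\in\mathcal L,\,O_i^c)\to0,\qquad\mathbb P_i(m_i\in\mathcal L,\,O_i^c)\to0,\qquad|\mathbb P_i(O_i)-\mathbb P_0(O_i)|\to0 .$$

*Proof.* Condition on $(m_j)_{j\ne i}$. Halt the selector just before a query that would bring $\sum_ty_{t,i}^2$ above $H$. This happens exactly on $O_i$, and on $O_i^c$ the run is unchanged.

We apply Lemma 4 to the halted selector with hidden index $k=m_i$. Set $a'=0$ for $\mathbb P_0$ and $a'=a$ for $\mathbb P_i$. The response is the noisy gradient together with the noisy loss divided by $\tau$. The reference objective is $h(y,\omega')$, where $\omega'$ is $\omega$ with its $i$th entry set to zero. Let $p_k(x)$ have $v_i$-block $\partial_{\omega_i}h(y,\omega')\varphi_k$, $z$-block $-a'\varphi_k$, and all other entries zero.

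Since $h$ and $\nabla h$ are Lipschitz on the unit ball, the rest of the mean shift satisfies

$$\|r_k(x)\|=O\big(|\langle\varphi_k,v_i\rangle|+|\langle\varphi_k,z\rangle|\big).$$

So (H1) and (H2) hold, with $\mathcal H(x)$ the indices that are heavy for $v_i$ or $z$. By Eq. (8),

$$\sum_t\|p_k(x_t)\|^2\le\lambda^2H+a^2T\le(1-2\epsilon)\Gamma^2B=:V .$$

Since $\log M-V/2\ge\epsilon\Gamma^2B/2$, condition (H3) holds too.

Lemma 4(i) gives the first two claims. The reference law is the same for both values of $a'$, so Lemma 4(ii) and the triangle inequality give the third. ∎

*Proof of the lower bound in (a).* Take $\Gamma=G/\kappa$ and the objective $f_{m,i}$, with $(m,i)$ uniform on $[M]^K\times[K]$. Candidate $i$ has expected loss $-a+o(1)$.

Since $h\ge0$, the selector's loss is at least $-a\langle\varphi_{m_i},z_{\rm out}\rangle$. This is always at least $-a$, and it is at least $-aB^{-2}$ unless $m_i$ is heavy for $z_{\rm out}$. Apply Lemma 5 to the list of these heavy indices. The expected loss under $\mathbb P_i$ is then at least $-a\,\mathbb P_0(O_i)-o(1)$. Because $\sum_i\mathbb P_0(O_i)\le T/H$, the average regret is at least

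$$\frac G\kappa\sqrt{\frac\beta n}\Big(1-\frac n{(1-\beta-2\epsilon)K}\Big)-o(1).$$

Choose $\beta=1-\sqrt{n/K}$ and let $\epsilon\to0$ after $B\to\infty$. The Huber function with $\alpha\to0$ gives the stated bound. The quadratic has $\kappa=2$ and gives half of it. ∎

For (b) and (c), take the quadratic $h$, $\beta=0$, and $\Gamma=\lambda=\epsilon G$. Choose $\epsilon$ so small that $n/(1-2\epsilon)<\lfloor n\rfloor+1$, and put $A=G\sqrt{1-4\epsilon^2}$. Adding an $A$-Lipschitz function of $z$ to $f_{m,0}$ keeps the gradient norm at most $G$. At most $\lfloor n\rfloor$ events $O_i$ can now occur. Lemma 5 therefore gives, for every list of size $e^{o(B)}$ computed from the transcript,

$$\frac1K\sum_{i=1}^K\mathbb P_0(m_i\in\mathcal L)\le\frac{\lfloor n\rfloor}K+o(1). \tag{9}$$

*Proof of the lower bound in (b).* Let $\chi=0$ on $(-\infty,\epsilon]$, and let $\chi'(s)=A\min\{1,(s-\epsilon)/\epsilon\}$ for $s\ge\epsilon$. Then $\chi(1)=A(1-3\epsilon/2)$. Use the objective

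$$f_{m,0}(x)-\chi(\langle\varphi_{m_i},z\rangle),$$

with $(m,i)$ uniform. Candidate $i$ has expected loss $-\chi(1)+o(1)$.

Couple the selector's run with a run on $f_{m,0}$ that uses the same randomness. Let $\mathcal L$ contain the indices that are heavy for the $z$-block of some query or of the output in the latter run. Then $|\mathcal L|\le2(T+1)B^4$. If $m_i\notin\mathcal L$ and $B^{-2}\le\epsilon$, the two runs coincide and the selector's loss is nonnegative. Otherwise its loss is at least $-\chi(1)$. By Eq. (9), the average regret is at least $\chi(1)(1-\lfloor n\rfloor/K)-o(1)$. Let $\epsilon\to0$. ∎

*Proof of the lower bound in (c).* Use a code with $M'\ge M$ words, where $TA^2/2+B\le\log M'=O(B)$. Draw independently and uniformly the pair $(m,i)$, an index $j\in[M']$, and a table $\pi':[M]\to[M']$. Let $\pi$ agree with $\pi'$, except that $\pi(m_i)=j$. The objective is the convex quadratic

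$$f_{m,0}(x)-A\langle\varphi_j,z\rangle .$$

Each candidate decodes $\hat k$ as before, but now outputs $(0,\dots,0,\varphi_{\pi(\hat k)})$. Candidate $i$ has expected loss $-A+o(1)$.

A call to a candidate can be simulated by one lookup in $\pi$, so we may assume that the selector makes $N_B$ lookups. Consider the modified run in which they are answered by $\pi'$. It coincides with the true run unless $m_i$ is looked up.

In the modified run, condition on $(m,i,\pi')$ and apply Lemma 4 with hidden index $j$ and reference objective $f_{m,0}$. Here $p_j$ has $z$-block $-A\varphi_j$, the remainder $r_j$ is the shift $-A\langle\varphi_j,z\rangle/\tau$ of the scaled loss value, and $V=TA^2$. Part (i) gives $\mathbb E|\langle\varphi_j,z_{\rm out}\rangle|=o(1)$ in this run. By part (ii), the probability of looking up $m_i$ is within $o(1)$ of the same probability under $f_{m,0}$. By Eq. (9), the latter is at most $\lfloor n\rfloor/K+o(1)$.

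Hence the true run has average loss at least $-A\lfloor n\rfloor/K-o(1)$. Its average regret is at least $A(1-\lfloor n\rfloor/K)-o(1)$. Letting $\epsilon\to0$ completes the proof of Theorem 2. ∎
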